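# Simplifying the Convergence Analysis of Private Decentralized Min-Max Optimization: A Small-Gain Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

DPMixSGD, introduced by Quan, Wang, Zhai, Fang and Liu, solves nonconvex-strongly-concave min-max problems over a network by combining STORM estimators, gradient tracking and Gaussian privacy noise. Its convergence analysis rests on a long chain of coupled recursions. We give a self-contained proof of the convergence theorem from three short lemmas, with the same assumptions and parameters. After one rescaling, the averaged iteration is inexact gradient descent on a single function, and its error is controlled by triangle inequalities in one norm on trajectories. The resulting bound is slightly stronger than the original, since the term $\mathcal O(m\epsilon^2)$ disappears.

## 1. Introduction

In decentralized min-max optimization, $m$ agents solve a common problem by exchanging messages with their neighbors. These messages can reveal local data. Quan et al. [1] therefore add noise to the gradient estimators of the DM-HSGD method [2]. Their main theorem says that the resulting algorithm, DPMixSGD, keeps its convergence rate up to a term proportional to the noise variance. A proof faces three difficulties:

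- The agents minimize $\Phi(x)=\max_y f(x,y)$ without knowing the maximizer.
- Their iterates disagree, and the privacy noise adds to this disagreement.
- The estimator errors depend on the movement of the iterates, which in turn depends on those errors.

The analysis in [1] derives a separate squared-error recursion for each effect, treats $x$ and $y$ separately, and substitutes the recursions into one another. Most of this work can be avoided. Our contributions are as follows:

- We prove both statements of [1, Theorem 1] by a short argument. It has no recursion for the distance to the maximizer, treats $x$ and $y$ together, and bounds the network errors without conditioning or cross terms.
- We obtain an explicit bound without the term $\mathcal O(m\epsilon^2)$. With zero noise, it establishes the complexity claimed for unconstrained DM-HSGD, whose original proof is known to contain an error [3, 4].

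The privacy theorem of [1] is a separate statement and is not treated here.

## 2. Related works

### 2.1 Decentralized min-max optimization

Xin, Khan and Kar [5] analyzed gradient tracking with the STORM estimator [6] for minimization. Xian et al. [2] extended this method to min-max problems, and [1] follows their analysis. Zhang et al. [3] and Mancino-Ball et al. [4] found an invalid step in [2] and questioned whether its rate holds. They prove guarantees for different algorithms. Further variance-reduced methods appear in [7, 8]; our comparison does not cover their proofs.

The proof in [1] also has gaps. Its Lemma 9 sums a recursion with factor $2(1-\beta_x)^2$ as if it were a contraction. Its Lemma 11 replaces the local noises by their average, which loses a factor $m$ in variance. We know of no earlier complete proof of the theorem, and we use no lemma from these papers.

### 2.2 Proof techniques

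Three ingredients of our proof are borrowed. Potentials of the form $\Phi+\alpha(\Phi-f)$ appear in Yang, Kiyavash and He [9] and Yang et al. [10]. Nedić, Olshevsky and Shi [11] analyzed deterministic gradient tracking by bounding norms of whole sequences around a feedback loop (a small-gain argument); our Lemma 2 is a mean-square version of the consensus estimates in [11, 12]. Absorbing the estimator error into the negative term of a descent inequality is standard for STORM [5, 6].

We add a scaling in which these ingredients fit together directly. We also use the fact that the STORM errors of different agents are exactly uncorrelated, even though their iterates are coupled. Table 1 shows the savings.

**Table 1. How each error is controlled.**

| Error | Quan et al. [1] | Xin et al. [5] (minimization) | This paper |
|---|---|---|---|
| Distance to the maximizer | Lemma 6 | does not arise | no recursion needed |
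| Local estimators | Lemma 12 | Lemma 3, Eq. (8) | Lemma 3 |
| Averaged estimator | Lemma 9 | Lemma 3, Eq. (7) | an identity |
| Tracking and consensus | Lemmas 10, 11, 13 | Lemmas 4, 5 | two triangle inequalities |

## 3. Problem Formulation

Write $z=(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$. The problem is to minimize

$$
\Phi(x)=\max_y f(x,y),\qquad f=\frac1m\sum_{i=1}^m f_i,\qquad f_i(z)=\mathbb E_{\zeta\sim D_i}F_i(z;\zeta).
$$

The agents communicate through a doubly stochastic matrix $W=(w_{ij})$.

The variables are unconstrained. This is the setting analyzed in [1], whose algorithm has no projection and whose proof uses $\nabla_yf=0$ at the maximizer.

## 4. Solution Approach

### 4.1 Preliminaries

Let $|\cdot|$ be the Euclidean norm. An *array* $A=(A_t^{(i)})$ assigns a random vector to each time $t$ and agent $i$, with $A_{-1}=0$. We measure arrays by the norm

$$
\|A\|=\Big(\frac1{mT}\sum_{t=0}^{T-1}\sum_{i=1}^m\mathbb E|A_t^{(i)}|^2\Big)^{1/2}.
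$$

A single sequence of vectors is viewed as an array that is constant in $i$. Define

$$
\bar A_t=\frac1m\sum_iA_t^{(i)},\qquad A^\perp=A-\bar A,\qquad (SA)_t=A_{t-1},\qquad \Delta A=A-SA,
$$

and $(WA)_t^{(i)}=\sum_jw_{ij}A_t^{(j)}$. Each of $\bar A$, $A^\perp$ and $SA$ has norm at most $\|A\|$, so $\|\Delta A\|\le2\|A\|$. Also $\overline{WA}=\bar A$.

### 4.2 The DPMixSGD iteration

We stack the $x$- and $y$-blocks of [1]. The array $Z$ holds the iterates, $G$ the gradient estimators, $V$ the trackers, and $N$ the privacy noise. The blocks of $N_t^{(i)}$ have laws $\mathcal N(0,\sigma_x^2I_{d_1})$ and $\mathcal N(0,\sigma_y^2I_{d_2})$. All samples and noises are independent.

Every agent starts at $z_0=(x_0,y_0)$, and $G_0^{(i)}$ is the mean of $b_0$ stochastic gradients there. With $B=\operatorname{diag}(\beta_xI,\beta_yI)$ and $\Lambda=\operatorname{diag}(\eta_xI,-\eta_yI)$, the updates are

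$$
G_t^{(i)}=\nabla F_i(Z_t^{(i)};\zeta_t^{(i)})+(I-B)\big(G_{t-1}^{(i)}-\nabla F_i(Z_{t-1}^{(i)};\zeta_t^{(i)})\big)\qquad(t\ge1),\tag{1}
$$

$$
V_t=W\big(V_{t-1}+\Delta(G+N)_t\big),\qquad Z_{t+1}=W(Z_t-\Lambda V_t)\qquad(t\ge0).\tag{2}
$$

We write $\bar Z_t=(\bar x_t,\bar y_t)$.

## 5. Theoretical Analysis

We use the five assumptions of [1].

**Assumption 1** (Smoothness). Each $\nabla F_i(\cdot\,;\zeta)$ is $L$-Lipschitz.

**Assumption 2** (Variance). For every $z$, the error $\xi_i(z;\zeta)=\nabla F_i(z;\zeta)-\nabla f_i(z)$ has mean zero and $\mathbb E|\xi_i(z;\zeta)|^2\le\sigma^2$.

**Assumption 3** (Lower bound). $\Phi^*=\inf\Phi>-\infty$.

**Assumption 4** (Spectral gap). $\lambda=\|W-\frac1m\mathbf 1\mathbf 1^\top\|_2<1$.

**Assumption 5** (Strong concavity). Each $f_i(x,\cdot)$ is $\mu$-strongly concave.

Put $\kappa=L/\mu\ge1$ and

$$
P_0=2\Phi(x_0)-f(z_0)-\Phi^*,\qquad H^2=\frac1m\sum_i|\nabla f_i(z_0)|^2,\qquad \nu^2=\sigma_x^2d_1+10\kappa^2\sigma_y^2d_2 .
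$$

**Theorem 1.** *Let Assumptions 1–5 hold. Let $\epsilon>0$ and $\beta_x=\epsilon\min\{1,m\epsilon\}/20\le1$, and set*

$$
\beta_y=\frac{\beta_x}{25\kappa^2},\quad
\eta_x=\frac{(1-\lambda)^2\beta_x}{750\kappa^3L\epsilon},\quad
\eta_y=\frac{(1-\lambda)^2\beta_x}{75\kappa L\epsilon},\quad
b_0=\Big\lceil\frac{20\kappa\epsilon}{\beta_x}\Big\rceil,\quad
T=\Big\lceil\frac{1500\kappa^3}{(1-\lambda)^2\epsilon\beta_x}\Big\rceil .
$$

*Then, with $C=2LP_0+6(H+\sigma)^2$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla\Phi(\bar x_t)|^2\le C\epsilon^2+24\nu^2.\tag{3}
$$

*In particular, if $T_0\ge10m^2$ and $\epsilon=(mT_0)^{-1/3}$, then $\beta_x=m^{1/3}/(20T_0^{2/3})$, $T=\lceil30000\kappa^3T_0/(1-\lambda)^2\rceil$, and*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla\Phi(\bar x_t)|^2\le\frac{C}{(mT_0)^{2/3}}+24\nu^2.\tag{4}
$$

The proof is in Appendix A.

**Remark.** Bounds (3) and (4) imply the two statements of [1, Theorem 1]. The additional terms $\mathcal O(m\epsilon^2)$, $\mathcal O(1/T_0)$ and $\mathcal O(m^{1/3}/T_0^{2/3})$ allowed there are not needed. The second statement in [1] leaves $\epsilon$ implicit in its step sizes. The value $(mT_0)^{-1/3}$ is the only one for which its two formulas for $\beta_x$ agree, and it is the one its calculation uses.

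**Remark.** As in [1], the constant in $\mathcal O(\sigma_x^2d_1+\sigma_y^2d_2)$ contains $\kappa^2$. An intermediate inequality in [1, Appendix A.2] also gives the noise a coefficient of order $1/m$ when $\epsilon=1/m$. The theorem of [1] does not claim this, and Appendix B shows that it is false.

**Remark.** For $\sigma_x=\sigma_y=0$, the algorithm is unconstrained DM-HSGD. If $m\le1/\epsilon$, then (3) gives an $\mathcal O(\epsilon)$-stationary point from $\mathcal O(\kappa^3(1-\lambda)^{-2}\epsilon^{-3})$ samples in total, shared equally among the agents.

## 6. Conclusion

The convergence of DPMixSGD follows from one descent inequality, one network estimate and one variance estimate. The proof uses neither the symmetry of $W$ nor the Gaussian form of the noise, so it also covers other independent perturbations with the same second moments.

## Appendix A. Proof of convergence

**The function $\Phi$.** We first reprove some standard facts (cf. [13]). The maximizer $y^*(x)$ satisfies $\mu|y-y^*(x)|\le|\nabla_yf(x,y)|$ by strong concavity. Taking $y=y^*(x')$ shows that $y^*$ is $\kappa$-Lipschitz. The difference $\Phi(x')-\Phi(x)$ lies between the values of $f(x',y)-f(x,y)$ at $y=y^*(x)$ and at $y=y^*(x')$, so $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$. Hence $\nabla\Phi$ is $2\kappa L$-Lipschitz, and $|\nabla\Phi-\nabla_xf|\le\kappa|\nabla_yf|$ everywhere.

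**Rescaling.** Write $\beta=\beta_x$, $\eta=\eta_x$ and $\ell=50\kappa^3L$. Change variables by replacing $F_i(x,y;\zeta)$ with $F_i(x_0+x,\,y_0+\sqrt{10}\,\kappa y;\,\zeta)$, and multiply the $y$-blocks of $G,V,N$ by $\sqrt{10}\,\kappa$. The left side of (3) is unchanged. Since $\eta_y=10\kappa^2\eta$, the updates (1) and (2) now hold with

$$
Z_0=0,\qquad \Lambda=\eta R,\qquad R=\operatorname{diag}(I,-I).
$$

We use these coordinates throughout Appendix A, while all constants keep their original values. The gradients of $F_i$, $f_i$ and $\Phi$ are now Lipschitz with constant $10\kappa^2L=\ell/(5\kappa)$. Moreover $\|N\|\le\nu$, and

$$
10\,|\nabla\Phi-\nabla_xf|^2\le|\nabla_yf|^2,\tag{5}
$$

$$
\mathbb E|\xi_i|^2\le10\kappa^2\sigma^2,\qquad \mathbb E|B^{1/2}\xi_i|^2\le\beta\sigma^2.\tag{6}
$$

The last bound uses $10\kappa^2\beta_y\le\beta$.

**Parameters.** Put $\theta=\ell\eta/(1-\lambda)^2=\beta/(15\epsilon)$. From $\beta\le\epsilon/20$ and $\beta\le m\epsilon^2/20$ we get

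$$
\theta\le\frac1{300},\qquad \sqrt{\frac\beta m}\le\frac\epsilon4,\qquad \frac{\theta}{\sqrt{m\beta}}\le\frac1{60}.\tag{7}
$$

The choices of $T$ and $b_0$ give

$$
\eta T\ge\frac2{L\epsilon^2},\qquad b_0T\ge\frac{250\kappa^4}{\beta^2},\qquad T\ge\frac{10\kappa^2}{\epsilon^2}.\tag{8}
$$

All norms below are finite, by Assumptions 1 and 2 and induction on $t$.

### A.1 Basic Lemmas

**Lemma 1** (Descent). *Let $e_t=\bar V_t-\nabla f(\bar Z_t)$. Then*

$$
\|\nabla\Phi(\bar x)\|^2+\|\bar V\|^2\le2LP_0\epsilon^2+4\|e\|^2 .
$$

*Proof.* The function $P(x,y)=2\Phi(x)-f(x,y)-\Phi^*$ is nonnegative, has an $\ell$-Lipschitz gradient, and equals $P_0$ at the initial point. At $\bar Z_t$, put $q=\nabla P$, $r=\nabla\Phi-\nabla_xf$ and $s=R\bar V_t$. Then

$$
q=(\nabla\Phi+r,\,-\nabla_yf),\qquad q-s=(2r,0)-Re_t .
$$

By (5) and $|a+b|^2\le2|a|^2+2|b|^2$,

$$
|q|^2\ge\tfrac12|\nabla\Phi|^2+9|r|^2,\qquad |q-s|^2\le8|r|^2+2|e_t|^2 .
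$$

Since $\bar Z_{t+1}=\bar Z_t-\eta s$ and $\ell\eta\le\frac12$, smoothness gives

$$
\begin{aligned}
\frac2\eta\big(P(\bar Z_{t+1})-P(\bar Z_t)\big)
&\le|q-s|^2-|q|^2-(1-\ell\eta)|s|^2\\
&\le2|e_t|^2-\tfrac12|\nabla\Phi(\bar x_t)|^2-\tfrac12|\bar V_t|^2 .
\end{aligned}
$$

Average over $t<T$, take expectations, and use $4/(\eta T)\le2L\epsilon^2$. ∎

**Lemma 2** (Network). *Let $J=\|\Delta(G+N)\|$. Then*

$$
\bar V=\bar G+\bar N,\qquad \ell\|Z^\perp\|\le\theta J,\qquad \ell\|\Delta Z\|\le\theta\big(\|\bar V\|+2J\big).
$$

*Proof.* The updates (2) read $V=W(SV+\Delta(G+N))$ and $Z=SW(Z-\eta RV)$. Averaging the first gives $\Delta\bar V=\Delta(\bar G+\bar N)$, which proves the identity.

Assumption 4 gives $\|(WA)^\perp\|\le\lambda\|A^\perp\|$ for every array $A$. Therefore

$$
\|V^\perp\|\le\lambda\|V^\perp\|+J,\qquad \|Z^\perp\|\le\lambda\|Z^\perp\|+\eta\|V^\perp\|,
$$

so $\|Z^\perp\|\le\eta J/(1-\lambda)^2$. Finally, $\Delta Z=-\eta SR\bar V+\Delta Z^\perp$ has norm at most $\eta\|\bar V\|+2\|Z^\perp\|$. ∎

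**Lemma 3** (Estimator). *Let $\Gamma_t^{(i)}=\nabla f_i(Z_t^{(i)})$, $E=G-\Gamma$ and $\omega=2\beta\sigma+\ell\|\Delta Z\|$. Then*

$$
\|\bar E\|\le\frac{\omega}{\sqrt{m\beta}},\qquad \|\Delta G\|\le\epsilon H+3\omega .
$$

*Proof.* Put $M=E-(I-B)SE$. Then $M_0^{(i)}$ is the mean of $b_0$ independent copies of $\xi_i(0;\zeta)$. For $t\ge1$, writing $\xi=\xi_i(\cdot\,;\zeta_t^{(i)})$, equation (1) gives

$$
M_t^{(i)}=B\,\xi(Z_t^{(i)})+(I-B)\big(\xi(Z_t^{(i)})-\xi(Z_{t-1}^{(i)})\big).\tag{9}
$$

Centering does not increase a second moment, so $\mathbb E|\xi(z)-\xi(z')|^2\le(\frac{\ell}{5\kappa})^2|z-z'|^2$. The matrix $\sqrt\beta B^{-1/2}$ has eigenvalues $1$ and $5\kappa$. Split $M$ into its initial term and the two terms of (9). By (6) and (8),

$$
\|M\|\le\sqrt\beta\,\|B^{-1/2}M\|
\le5\kappa\sqrt{\frac{10\kappa^2\sigma^2}{b_0T}}+\beta\sigma+\ell\|\Delta Z\|\le\omega .
$$

Given all samples and noises before time $t$, the vectors $M_t^{(1)},\dots,M_t^{(m)}$ are centered and independent. Thus entries of $M$ with different indices $(t,i)$ are uncorrelated. Now

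$$
E_t^{(i)}=\sum_{k=0}^t(I-B)^kM_{t-k}^{(i)},
$$

and $\sum_{k\ge0}(1-b)^{2k}\le1/b$ for $0<b\le1$. Adding variances coordinate by coordinate gives $\|E\|\le\|B^{-1/2}M\|\le\omega/\sqrt\beta$. The same expansion shows that $E_t^{(1)},\dots,E_t^{(m)}$ are centered and uncorrelated. Hence $\|\bar E\|=\|E\|/\sqrt m$, which proves the first bound.

For the second, write $\Delta G=\Delta\Gamma+M-BSE$. Smoothness and (8) give

$$
\|\Delta\Gamma\|\le\frac{\sqrt{10}\,\kappa H}{\sqrt T}+\ell\|\Delta Z\|\le\epsilon H+\omega .
$$

The other two terms satisfy $\|M\|\le\omega$ and $\|BSE\|\le\beta\|E\|\le\omega$. ∎

### A.2 Proof of the main theorem

Put $v=\|\bar V\|$ and $c=\epsilon(H+\sigma)+2\nu$. By Lemma 2,

$$
\omega\le2\beta\sigma+\theta(v+2J).\tag{10}
$$

Lemma 3, (10), (7) and $6\beta\le\epsilon$ give

$$
J\le\epsilon H+3\omega+2\nu\le c+\frac{v+2J}{100},\qquad\text{so}\qquad J\le2c+v .
$$

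Since $\bar V=\bar G+\bar N$, we have $e=\bar N+\bar E+(\bar\Gamma-\nabla f(\bar Z))$. The last term has norm at most $\ell\|Z^\perp\|\le\theta J$. Using Lemma 3, (10) and (7) again,

$$
\begin{aligned}
\|e\|\le\nu+\frac{\omega}{\sqrt{m\beta}}+\theta J
&\le\nu+\frac{\epsilon\sigma}2+\frac{v+2J}{60}+\frac J{300}\\
&\le\frac c2+\frac{v+J}{25}\le0.6\,c+0.1\,v .
\end{aligned}
$$

Thus $4\|e\|^2\le3c^2+v^2$. Substituting into Lemma 1 cancels $v^2$ and leaves

$$
\|\nabla\Phi(\bar x)\|^2\le2LP_0\epsilon^2+3c^2\le C\epsilon^2+24\nu^2,
$$

which is (3).

If $T_0\ge10m^2$ and $\epsilon=(mT_0)^{-1/3}$, then $m\epsilon\le1$. Hence $\beta_x=m\epsilon^2/20$ and $\epsilon\beta_x=1/(20T_0)$. These give the stated values of $\beta_x$ and $T$, and (3) becomes (4). ∎

## Appendix B. The noise term does not decay with the number of agents

This appendix justifies the second remark of Section 5. It is not used in the proof of Theorem 1.

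**Proposition 1.** *Let $d_1=d_2=1$ and $F_i(x,y;\zeta)=\frac12x^2-\frac12y^2+\sin(x+\zeta)$, with $\zeta$ uniform on $[0,2\pi]$. Take $W=\frac12(I+\frac1m\mathbf 1\mathbf 1^\top)$, $z_0=0$, $\sigma_x=\sigma_y=1$ and $\epsilon=1/m$. Then the left side of (3) stays bounded away from zero as $m\to\infty$.*

*Proof.* The assumptions hold with $L=2$, $\mu=1$ and $\lambda=\sigma^2=\frac12$, and $\nabla\Phi(x)=x$. The parameters are $\eta=\eta_x=1/960000$, $\beta=\beta_x=1/(20m)$ and $T=m^2/\eta$. Assume $m\ge1/\eta$, and consider only the $x$-blocks of the arrays in Lemma 3.

Fix $t\ge2$ and an agent $i$, and let $d=x_t^{(i)}-x_{t-1}^{(i)}$. By (9), with $\xi(x)=\cos(x+\zeta)$, the conditional second moment of $M_t^{(i)}$ is

$$
\tfrac12\big(1+(1-\beta)^2\big)-(1-\beta)\cos d\ \ge\ \tfrac12(1-\cos d).
$$

By (2), $d$ is the sum of $-\eta(W^2N_{t-1})^{(i)}$ and a variable independent of $N_{t-1}$. The first summand is a centered Gaussian of variance at least $\eta^2/16$, because $(W^2)_{ii}\ge\frac14$. So $\mathbb E\cos d\le\exp(-\eta^2/32)$, and

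$$
\mathbb E\bar M_t^2\ge\frac\gamma m,\qquad\text{where }\gamma=\tfrac12\big(1-\exp(-\eta^2/32)\big)>0 .
$$

The average satisfies $\bar x_{t+1}=(1-\eta)\bar x_t-\eta(\bar E_t+\bar N_t)$. Thus $\bar x_t$ is a fixed linear combination of the centered, pairwise uncorrelated variables $\bar M_s$ and $\bar N_s$. For $t\ge10m+2$ and $1/\eta\le k\le10m$, the coefficient of $\bar M_{t-k}$ has absolute value

$$
\eta\sum_{j=0}^{k-1}(1-\eta)^j(1-\beta)^{k-1-j}\ge(1-\beta)^k\big(1-(1-\eta)^k\big)\ge\frac14 .
$$

There are at least $9m$ such $k$, so $\mathbb E\bar x_t^2\ge\gamma/2$. This holds for at least half of the times $t<T$. The left side of (3) is therefore at least $\gamma/4$, which does not depend on $m$. ∎
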